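# How close do inequality constraints come to independence?

Claude

*Autonomous unpublished manuscript*

**Outline**

1. Introduction
2. Margins of DAG Models
3. Routings
4. Results
5. Building Latent Variables
6. Inequalities
7. Summary

## 1. Introduction

### Can weak dependence refute a causal model?

A patient receives a treatment $X_1$ and shows a response $X_2$. A second treatment $X_3$ is chosen from that response, and produces an outcome $X_4$. The patient's unmeasured health affects both $X_2$ and $X_4$. This is the Verma graph,
$$1\to2\to3\to4,\qquad 2\leftrightarrow4 .$$
Suppose a distribution satisfies every equality that the graph implies, and every cell probability is within one per cent of uniform. Could it still refute the graph?

It could. Let $x_2,x_4\in\{\pm1\}$ and $x_1,x_3\in\{0,1\}^\ell$, and put $k=2^\ell$. Relative to the uniform distribution, take the density
$$p(x)=1+\delta\,x_2x_4(-1)^{x_1\cdot x_3}.$$
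This satisfies the conditional independence and the Verma constraint. A latent variable explanation would give
$$\delta(-1)^{x_1\cdot x_3}=\mathbb E\,[A(x_1,U)B(x_3,U)],\qquad |A|,|B|\le1 .$$
Multiply by $(-1)^{x_1\cdot x_3}$ and average. The Hadamard matrix has norm $\sqrt k$, so $\delta\le k^{-1/2}$. This is a classical argument about Bell inequalities.

### The question

Evans (2014, 2018) proved that the marginal model $\mathcal M(\mathcal G)$ of a discrete DAG has the same dimension as the nested Markov model $\mathcal N(\mathcal G)$. The proof starts at the uniform distribution and moves infinitesimally in every direction allowed by the equalities.

**How far can we move before meeting an inequality?**

We answer this for every graph and all finite state-spaces, up to logarithmic factors. The distance is $2^{-\beta/2}$, where $\beta$ is the value of a routing problem on the graph.

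### Earlier work

Inequality constraints can be derived graphically (Pearl, 1995; Evans, 2012) or algorithmically (Navascués and Wolfe, 2020; Sachs et al., 2026). Marginal models are semi-algebraic (Rosset et al., 2018), and they have non-trivial inequalities unless they equal a DAG model without latent variables (Evans, 2023). These results do not say how near the inequalities come to the uniform distribution.

For Bell experiments with one common source, the model is convex, and estimates like the one above come from tensor norms (see Palazuelos and Vidick, 2016). With several independent latent variables, convexity is lost. Noise thresholds have then been studied for particular distributions on small graphs (e.g. da Silva and Parisio, 2023). The analogous question for separable quantum states was answered by Gurvits and Barnum (2002).

## 2. Margins of DAG Models

### Notation

An **mDAG** $\mathcal G$ is a DAG on a set $V$ of $n$ vertices, together with a collection of bidirected **faces**. This collection contains the singletons and is closed under taking non-empty subsets. Distinct vertices in a common face are **siblings**, written $v\leftrightarrow w$.

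For $A\subseteq V$, put $\mathrm{fa}(A)=A\cup\mathrm{pa}(A)$. A vertex of $A$ is **sterile** in $A$ if it has no child in $A$. The **districts** of $A$ are its connected components under $\leftrightarrow$.

The variable $X_v$ has a finite state-space $\mathfrak X_v$ of size $k_v\ge2$. Set
$$\ell_v=\lceil\log_2k_v\rceil,\qquad \ell(A)=\sum_{v\in A}\ell_v,\qquad L=1+\ell(V).$$
We say that $v$ has $\ell_v$ **bits**.

All densities are relative to the uniform distribution, which is therefore $p\equiv1$. We write $\langle g\rangle_A$ for the average of $g$ over $x_A$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

### The marginal model

Give each face $e$ an independent latent variable $U_e$, with any state-space. Let $U_{(w)}=(U_e:w\in e)$. The model $\mathcal M(\mathcal G)$ consists of the densities
$$p(x)=\mathbb E\prod_{w\in V}p_w(x_{\mathrm{fa}(w)},U_{(w)}),\qquad p_w\ge0,\quad\langle p_w\rangle_w=1. \tag{1}$$
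By absorbing noise into $U_{\{w\}}$, we can equivalently use structural equations $X_w=F_w(X_{\mathrm{pa}(w)},U_{(w)})$.

### The nested model

A set is **reachable** if it can be obtained from $V$ by repeatedly deleting a sterile vertex or passing to a district. A non-empty reachable set with a single district is **intrinsic**.

A **kernel system** assigns to each reachable set $R$ a function $q_R$ of $x_{\mathrm{fa}(R)}$, with $q_\emptyset=1$, subject to two axioms.

1. **Ancestrality:** $\langle q_R\rangle_w=q_{R\setminus w}$ whenever $w$ is sterile in $R$.
2. **Factorization:** $q_R=\prod_Dq_D$, over the districts $D$ of $R$.

A positive density $p$ lies in $\mathcal N(\mathcal G)$ if and only if $p=q_V$ for some kernel system. This is the usual recursive definition, combined with the fact that different derivations of a kernel for the same reachable set agree (Evans and Richardson, 2019; Richardson et al., 2023).

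Fix a topological order. Averaging out the vertices of $R$ from last to first affects one district factor at a time. So if $q_R>0$, then
$$q_D=\prod_{w\in D}\frac{\langle q_R\rangle_{\{u\in R:\,u>w\}}}{\langle q_R\rangle_{\{u\in R:\,u\ge w\}}}.$$
Hence a positive $p$ determines its kernel system, and $\|\log q_R\|_\infty\le C\|\log p\|_\infty$. In particular,
$$\|q_R-1\|_\infty\le C\|p-1\|_\infty\qquad\text{if }\|p-1\|_\infty\le\tfrac12. \tag{2}$$
If a positive $p$ has the form (1), its kernel system is $q_R=\mathbb E\prod_{w\in R}p_w$.

### The radius

Our object of study is
$$\rho=\sup\big\{\delta\le\tfrac12:\ \text{every }p\in\mathcal N(\mathcal G)\text{ with }\|p-1\|_\infty\le\delta\text{ lies in }\mathcal M(\mathcal G)\big\}.$$
Within relative distance $\rho$ of the uniform distribution, the equality constraints alone decide membership of the marginal model.

## 3. Routings

Let $S$ be intrinsic and $v\in S$. Imagine that each vertex can read its own bits and those of its parents, and that all the bits of $\mathrm{fa}(S)$ must be delivered to $v$ along bidirected edges.

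Formally, a **routing** to $v$ assigns to each bit $z$ of each $w\in\mathrm{fa}(S)$ a path
$$P_z:\quad w_1\leftrightarrow\cdots\leftrightarrow w_s=v,\qquad w\in\mathrm{fa}(w_1),$$
of distinct vertices of $S$. We allow $s=1$.

The **load** $\lambda_w$ is the number of paths containing $w$. Each vertex may forward as many bits as it owns without charge, so the **cost** of the routing is
$$\sum_{w\in S\setminus v}(\lambda_w-\ell_w)_+ .$$
Let $\beta(S,v)$ be the least possible cost, and define
$$\beta(S)=\min_{v\in S}\beta(S,v),\qquad \beta=\max_{S\text{ intrinsic}}\beta(S).$$

### Routings as flows

The number $\beta(S,v)$ is the value of the following minimum-cost flow problem.

- Each $w\in\mathrm{fa}(S)$ has a source $w^{\rm src}$ with supply $\ell_w$.
- Each $w\in S\setminus v$ has nodes $w^{\rm in}$ and $w^{\rm out}$. The sink is $v^{\rm in}$.
- There are free arcs of unlimited capacity $w^{\rm src}\to u^{\rm in}$ for $w\in\mathrm{fa}(u)$, and $w^{\rm out}\to u^{\rm in}$ for $w\leftrightarrow u$.
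- There are two arcs $w^{\rm in}\to w^{\rm out}$. One is free and has capacity $\ell_w$. The other has unit cost and unlimited capacity.

A feasible minimum-cost flow problem with integer data and non-negative costs has integer optimal flows and integer optimal dual potentials (Ahuja et al., 1993). An integer optimal flow decomposes into the paths of an optimal routing, after discarding cycles.

### Examples

| Graph | $\beta$ |
|---|---|
| Bidirected triangle | $0$ |
| Instrumental graph $1\to2\to3$, $2\leftrightarrow3$ | $0$ |
| Verma graph | $\min\{\ell_1,\ell_3\}$ |
| $1\to2\to3\leftarrow4$, $2\leftrightarrow3$ | $\min\{\ell_4,(\ell_1-\ell_2)_+\}$ |

In the last graph, only $S=\{2,3\}$ can have positive cost. Delivery to $2$ puts load $\ell_3+\ell_4$ on vertex $3$. Delivery to $3$ puts load $\ell_1$ on vertex $2$, since $3$ can already read the bits of $2$.

## 4. Results

### Main result

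**Theorem 1.** *For every mDAG and all finite state-spaces,*
$$c\,L^{-n/2}\,2^{-\beta/2}\ \le\ \rho\ \le\ L^{C}\,2^{-\beta/2}.$$
*If $\beta=0$, then $\rho\ge c$.*

Note that $L$ is of the order of the logarithm of the number of cells. Also, $\beta$ depends only on the directed edges and the sibling relation. So replacing a common latent parent by pairwise ones changes $\rho$ by at most a logarithmic factor.

### Typical directions

The upper bound is not caused by a few exceptional directions. Fix an intrinsic set $S$. In the state-space of each sterile vertex $w$ of $S$, fix $\lfloor k_w/2\rfloor$ disjoint pairs.

A **block** is a subset of $\mathfrak X_{\mathrm{fa}(S)}$ obtained by choosing one such pair for each sterile vertex, and a single state for every other vertex. A **checkerboard** is a function that vanishes off the blocks and takes values $\pm1$ on each block, changing sign whenever one coordinate changes within the block. There are two choices for each block.

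**Theorem 2.** *Suppose that $L^C2^{-\beta(S)/2}\le\delta\le\frac12$. Then $1+\delta f\in\mathcal N(\mathcal G)$ for every checkerboard $f$. The proportion of checkerboards with $1+\delta f\in\mathcal M(\mathcal G)$ is at most $\exp(-c|\mathfrak X_{\mathrm{fa}(S)}|)$.*

### Equal state-spaces

Let $\beta_1$ be the value of $\beta$ when each vertex has one bit.

**Corollary 3.** *Fix $\mathcal G$ with $n\ge2$, and give every variable $k$ states.*

*(a) Up to factors polynomial in $\log k$, the radius is $k^{-\beta_1/2}$. It stays bounded away from zero if and only if $\beta_1=0$.*

*(b) Suppose no parent of a vertex is also its sibling. Then $\beta_1=0$ if and only if every intrinsic $S$ contains a vertex $v$ such that each other member of $\mathrm{fa}(S)$ is a parent of $v$ or a sibling of $v$ in $S$.*

*(c) If $\mathcal G$ has no directed edges, then*
$$\beta_1=\max_{S\text{ connected}}\ \min_{v\in S}\ \sum_{w\in S\setminus v}\big(\mathrm{dist}_S(w,v)-1\big).$$

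*(d) Always $\beta_1\le\lfloor(n-2)^2/4\rfloor$, with equality for the bidirected path.*

The exponent in (d) is quadratic in $n$, whereas the table has $k^n$ cells. So no fixed inverse power of the number of cells bounds the radius from below for all graphs.

*Proof.* (a) The flow problem scales linearly, so $\beta=\beta_1\lceil\log_2k\rceil$. Apply Theorem 1.

(b) Given such a $v$, let each sibling forward its own bit. Conversely, in a routing of cost zero, each sibling of $v$ in $S$ forwards at most one bit. Hence $|\mathrm{fa}(S)|$ is at most $|\mathrm{fa}(v)|$ plus the number of these siblings. The two sets counted are disjoint subsets of $\mathrm{fa}(S)$, so they cover it.

(c) Every connected set is intrinsic, and each path starts at the owner of its bit. Every load is at least one, so shortest paths are optimal and give the stated cost.

(d) Assume $|S|\ge2$. Take a spanning tree of $S$, and attach each member of $\mathrm{pa}(S)\setminus S$ as a leaf to one of its children. The resulting tree has $m\le n$ vertices. It has a centroid $v\in S$, meaning that each branch at $v$ has at most $m/2$ vertices.

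Routing along the tree costs $\sum_{i\ge2}m_i$, where $m_i$ is the number of vertices at distance at least $i$ from $v$. Suppose $m_i>0$. If these vertices lie in one branch, then $i\le m/2$ and $m_i\le m/2-i+1$. Otherwise $m_i\le m-1-2(i-1)$. In both cases $m_i\le m-2i+1$, and summing gives $\lfloor(m-2)^2/4\rfloor$. Formula (c) gives equality for the path. ∎

### Proof idea

- Nested distributions have coordinates indexed by intrinsic sets. These can be realized separately and then combined exactly.
- A routing lets one vertex control one such coordinate. A free step is a one-time pad and loses nothing. A paid step is a Hadamard transform and loses a factor $\sqrt2$.
- Conversely, to accuracy about $2^{-b/2}$, any latent variable model is a short signed sum of models with only $b$ surplus latent bits.
- When $b$ is sufficiently far below $\beta$, flow duality shows that there are too few such models to approximate most checkerboards.

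Section 5 proves the lower bounds in Theorem 1. Section 6 proves Theorem 2, which implies the upper bound.

## 5. Building Latent Variables

### Coordinates

We use a variant of the parametrization of Evans and Richardson (2019), centred at the uniform distribution.

For intrinsic $S$, let $\mathcal T_S$ be the space of functions $g$ of $x_{\mathrm{fa}(S)}$ such that $\langle g\rangle_w=0$ for every $w$ sterile in $S$. Given $f=(f_S)$ with $f_S\in\mathcal T_S$, put
$$\Psi_R(f)=\sum_{\{S_1,\dots,S_r\}}f_{S_1}\cdots f_{S_r}.$$
The sum is over collections of pairwise disjoint intrinsic subsets of $R$. The empty collection contributes $1$.

**Lemma 4.** *The functions $\Psi_R(f)$ form a kernel system. Every $p\in\mathcal N(\mathcal G)$ with $\|p-1\|_\infty\le\frac12$ equals $\Psi_V(f)$ for some $f$ with $\|f_S\|_\infty\le C\|p-1\|_\infty$.*

*Proof.* Each intrinsic subset of $R$ lies in one district of $R$, which gives factorization. If $w$ is sterile in $R$, then $x_w$ occurs only in a factor $f_{S_i}$ with $w\in S_i$. That factor averages to zero over $x_w$, which gives ancestrality.

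Now let $(q_R)$ be the kernel system of $p$. We arrange that $\Psi_R(f)=q_R$ by induction on $|R|$. If $R$ has several districts, this follows from factorization.

If $R=S$ is intrinsic, let $\Psi'_S$ be the sum defining $\Psi_S$ without the term $f_S$, and set $f_S=q_S-\Psi'_S$. For sterile $w$, both $q_S$ and $\Psi'_S$ average to $q_{S\setminus w}$. Thus $f_S\in\mathcal T_S$. The bound follows inductively from (2). ∎

### Gadgets

A **gadget** on $S$ consists of independent latent variables on faces within $S$, and functions $a_w,h_w$ of $(x_{\mathrm{fa}(w)},U_{(w)})$ for $w\in S$. We require
$$|h_w|\le a_w,\qquad\langle a_w\rangle_w=1,\qquad\mathbb E\prod_{w\in A}a_w\equiv1\quad\text{for all }A\subseteq S. \tag{3}$$
Its **output** is $\mathbb E\prod_{w\in S}h_w$. It is **centred** if $\langle h_w\rangle_w=0$ for every $w$. An output can be multiplied by any number in $[0,1]$ by rescaling one $h_w$.

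The next lemma lets each vertex choose at random between mechanisms. Evans (2018) uses such a choice to pass from geared graphs to general ones.

**Lemma 5.** *There is $c>0$ such that, if each $f_S\in\mathcal T_S$ is the output of a gadget on $S$, then $\Psi_V(cf)\in\mathcal M(\mathcal G)$.*

*Proof.* We first centre the gadgets. Write $\bar h_w=\langle h_w\rangle_w$. If $w$ is sterile in $S$, then $x_w$ occurs only in $h_w$, and $\langle f_S\rangle_w=0$. So replacing $h_w$ by $h_w-\bar h_w$ leaves the output unchanged. Expanding the other factors gives
$$f_S=\sum_{Z\subseteq S\cap\mathrm{pa}(S)}\mathbb E\prod_{w\in Z}\bar h_w\prod_{w\in S\setminus Z}(h_w-\bar h_w).$$

Choose functions $\sigma_w(x_w)$ with mean zero and $\frac12\le|\sigma_w|\le1$. They exist because $k_w\ge2$. In the term for $Z$, multiply the factor of each $w\in Z$ by $\sigma_w$, and divide the factor of one child of $w$ in $S$ by $\sigma_w$. The product is unchanged, and each factor now averages to zero over its own variable.

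The new factors are bounded by $2^na'_w$, where $a'_w=(1+a_w)/2$. The $a'_w$ satisfy the last two conditions of (3). Hence $2^{-n^2}f_S$ is a sum of at most $2^n$ outputs of centred gadgets.

We now have at most $4^n$ centred gadgets $\gamma$ in all. Give them independent latent variables. Rescale them so that the outputs on $S$ sum to $4^{n|S|}cf_S$, where $c=8^{-n^2}$.

For each gadget, put independent uniform signs on the edges of a bidirected spanning tree of its set $S$. Let $\tau_w$ be the product of the signs on edges at $w$. Then $\mathbb E\prod_{w\in A}\tau_w$ is $1$ for $A=\emptyset$ or $A=S$, and is $0$ otherwise. Put $y_w=a_w-1+\tau_wh_w$. By (3), for non-empty $A\subseteq S$,
$$\mathbb E\prod_{w\in A}y_w=\begin{cases}\text{the output of the gadget},&A=S,\\0,&A\ne S.\end{cases} \tag{4}$$

Finally, set
$$p_w=1+4^{-n}\sum_\gamma y^\gamma_w,$$
summing over gadgets whose set contains $w$. We have $y_w^\gamma\ge-1$ and $\langle y^\gamma_w\rangle_w=0$, so these are valid mechanisms in (1).

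Expand $\mathbb E\prod_wp_w$. By independence and (4), a term vanishes unless each gadget is selected by all of its vertices or by none. The remaining terms sum to $\Psi_V(cf)$. ∎

### Keys

Fix $S$ and $v$. Among the routings of least cost $B=\beta(S,v)$, choose one of least total length.

At each $w\ne v$, choose $\min(\lambda_w,\ell_w)$ of the paths containing $w$, and call them **free** at $w$. The others are **paid** at $w$. There are $B$ paid steps in total.

Give the free paths at $w$ distinct bits of $w$ as **keys**, subject to one rule. If a free path $P_z$ starts at $w$, and $z$ is a bit of $w$, then its key at $w$ is $z$. Call such a key **trivial**. Write $y\prec z$ if $y$ is a non-trivial key for $P_z$.

**Lemma 6.** *The relation $\prec$ has no cycles or loops.*

*Proof.* Suppose $z_1,\dots,z_r$ are distinct, and $z_{i+1}$ is a non-trivial key for $P_{z_i}$ at the vertex $u_i$, with indices modulo $r$. Then $z_{i+1}$ is a bit of $u_i$.

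For every $i$, reassign to $z_{i+1}$ the part of $P_{z_i}$ from $u_i$ onwards. This gives a routing with no greater loads. By minimality of length, each $P_{z_i}$ must start at $u_i$.

Since $z_i$ is a bit of $u_{i-1}$, it follows that $u_{i-1}\in\mathrm{fa}(u_i)$. Equality $u_{i-1}=u_i$ would make the key trivial. So $u_{i-1}\to u_i$ for all $i$, which is impossible in a DAG. ∎

### From routings to gadgets

**Lemma 7.** *Every function $g$ of $x_{\mathrm{fa}(S)}$ with $\|g\|_\infty\le cL^{-n/2}2^{-B/2}$ is the output of a gadget on $S$. If $B=0$, it is enough that $\|g\|_\infty\le c$.*

*Proof.* First suppose that $\mathfrak X_w=\{0,1\}^{\ell_w}$ for all $w$. Write $x_z$ for the value of bit $z$.

*The construction.* For $P_z=(w_1,\dots,w_s)$, set $\xi_{z,0}=x_z$. For $1\le i<s$, put an independent uniform latent bit $\xi_{z,i}$ on the edge $w_i\leftrightarrow w_{i+1}$. Give $w_i$ the factor
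$$\phi_{z,i}=\begin{cases}(-1)^{\xi_{z,i-1}\xi_{z,i}}&\text{if the step is paid},\\ 2\cdot\mathbf 1\{\xi_{z,i}=\xi_{z,i-1}\}&\text{if it has a trivial key},\\ 2\cdot\mathbf 1\{\xi_{z,i}=\xi_{z,i-1}\oplus x_y\}&\text{if it has a non-trivial key }y.\end{cases}$$

Let $a_w$ be the product of the factors for the free steps at $w$, so that $a_v=1$. Each of these factors fixes a different key bit of $w$ in terms of latent bits and bits of parents. Hence $\langle a_w\rangle_w=1$.

Each free factor also averages to one over its outgoing bit $\xi_{z,i}$, whatever its other arguments. Integrating backwards along the paths gives $\mathbb E\prod_{w\in A}a_w=1$. This remains true if different $a_w$ are evaluated at different points $x$.

*The transfer matrix.* The vertex $v$ can read the vector $\eta$ of final bits $\eta_z=\xi_{z,s-1}$. For any function $H$,
$$\mathbb E\Big[H(\eta)\prod_{z,i}\phi_{z,i}\Big]=2^{-B/2}\sum_\eta O(x,\eta)H(\eta),\qquad O(x,\eta)=\prod_zO_z(x_z,\eta_z). \tag{5}$$
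Here $O_z$ is a product of $2\times2$ matrices: a permutation matrix for each free step, and a normalized Hadamard matrix for each paid step. So $O_z$ is orthogonal, and as a matrix it depends only on the bits $x_y$ with $y\prec z$.

The rows of $O$ are unit vectors. If $x\ne x'$, Lemma 6 gives a bit $z$ at which they differ, while agreeing at every $y\prec z$. The inner product of the two rows factorizes over bits, and its factor at $z$ is zero. Thus the square matrix $O$ is orthogonal.

*Choosing $H$.* We flatten the transform with random signs, as in Ailon and Chazelle (2009). Let $\chi(x)=\prod_{w\in\mathrm{fa}(S)}\chi_w(x_w)$, where the values $\chi_w(x_w)$ are independent uniform signs. Put
$$H=2^{B/2}\,O^{\mathsf T}(\chi g).$$
Each $H(\eta)$ is a polynomial of degree at most $n$ in these signs. Since the columns of $O$ are unit vectors, its second moment is at most $2^B\|g\|_\infty^2$.

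For such a polynomial $Y$, Bonami's (1970) inequality gives $\|Y\|_r\le(r-1)^{n/2}\|Y\|_2$ for $r\ge2$. There are at most $2^L$ values of $\eta$, so taking $r=L$ gives
$$\mathbb E_\chi\|H\|_\infty\le2L^{n/2}2^{B/2}\|g\|_\infty .$$
We can therefore fix $\chi$ with $\|H\|_\infty\le1$. If $B=0$, then $O$ is a permutation matrix and $\|H\|_\infty=\|g\|_\infty$.

Let $h_w$ be the product of all the factors at $w$ for $w\neq v$, and let $h_v=H$. For each $u\in\mathrm{fa}(S)$, multiply one $h_w$ with $u\in\mathrm{fa}(w)$ by $\chi_u$. Then $|h_w|\le a_w$, and by (5) the output is $g$.

*General state-spaces.* Embed $\mathfrak X_w$ in $\{0,1\}^{\ell_w}$, where it fills more than half the cube. Extend $g$ by zero, build the gadget above, and restrict it. With averages now taken over $\mathfrak X_w$, we have $\langle a_w\rangle_w\le2$.

Replace $h_w$ by $h_w/2$, and $a_w$ by $1+(a_w-\langle a_w\rangle_w)/2$. The first two conditions in (3) hold. The new $a_w$ is an affine combination of $1$ and of the old $a_w$ at various points $x$, so the third holds too. The output is $2^{-|S|}g$, and this factor is absorbed into $c$. ∎

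### Proof of the lower bounds

Let $p\in\mathcal N(\mathcal G)$ satisfy $\|p-1\|_\infty\le cL^{-n/2}2^{-\beta/2}$. Write $p=\Psi_V(f)$ as in Lemma 4, and let $c_0$ be the constant of Lemma 5.

Each intrinsic $S$ has a vertex $v$ with $\beta(S,v)\le\beta$. So for small enough $c$, Lemma 7 makes every $f_S/c_0$ the output of a gadget. Lemma 5 then gives $p\in\mathcal M(\mathcal G)$. When $\beta=0$, the factor $L^{-n/2}$ is not needed. ∎

## 6. Inequalities

Fix an intrinsic set $S$. Write $W=\mathrm{fa}(S)$ and $N=|\mathfrak X_W|$, and let $\|g\|_1=\langle|g|\rangle_W$. Note that $\beta(S)\le nL$. For $A\subseteq S$, let $A^+$ consist of $A$ and its siblings in $S$.

### Cuts

**Lemma 8.** *For each $v\in S$ there are sets $A_1,\dots,A_n\subseteq S$, with $v\in A_1$ and $A_i^+\subseteq A_{i+1}$, such that*
$$\sum_{i=1}^n\Big[\ell(\mathrm{fa}(A_i))+\ell(A_i^+\setminus A_i)\Big]\le n\,\ell(W)-\beta(S,v).$$

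*Proof.* Take integer optimal dual potentials $\pi$ for the flow problem, with $\pi(v^{\rm in})=0$. They do not decrease along free arcs of unlimited capacity. They decrease by at most one from $w^{\rm in}$ to $w^{\rm out}$. Let $Y$ be the set of vertices where that decrease equals one. Duality gives
$$\beta(S,v)=\sum_{w\in W}\ell_w\,\pi(w^{\rm src})-\ell(Y).$$

Let $A_i$ be the set of vertices joined to $v$ by a bidirected path in $S$ containing fewer than $i$ members of $Y$. Summing along paths shows that $w\in\mathrm{fa}(A_i)$ implies $\pi(w^{\rm src})\le i-1$. Since $A_n=S$,
$$\pi(w^{\rm src})\le\#\{i\le n:w\notin\mathrm{fa}(A_i)\}.$$

A vertex of $A_i^+\setminus A_i$ lies in both $Y$ and $A_{i+1}$. So these sets are disjoint subsets of $Y$, and $\sum_i\ell(A_i^+\setminus A_i)\le\ell(Y)$. Substitute both bounds into the formula for $\beta(S,v)$. ∎

### Small latent state-spaces

Consider a structural equation model for $\mathcal G$. Merge latent variables whose faces have the same intersection with $S$. The relevant latent variables are then indexed by the $t\le2^n$ faces $e\subseteq S$, and
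$$q_S=\mathbb E\,\Phi(U),\qquad\Phi(u)(x_W)=|\mathfrak X_S|\prod_{w\in S}\mathbf 1\{x_w=F_w(x_{\mathrm{pa}(w)},u_{(w)})\}. \tag{6}$$

For a vector $j=(j_e)$ of non-negative integers, a **$j$-kernel** is a function of the form (6) in which each $U_e$ is uniform on $2^{j_e}$ points. Put
$$j[Z]=\sum_{e\subseteq Z}j_e,\qquad\mathrm{ex}_j(A)=\max_{Z\subseteq A}\big(j[Z]-\ell(Z)\big)\ge0 .$$
We call $\mathrm{ex}_j(S)$ the **excess** of $j$.

The next proof uses the sparse-grid decomposition of Smolyak (1963), with mixed differences as in multi-index Monte Carlo (Haji-Ali et al., 2016).

**Lemma 9.** *Let $0\le b\le nL$ be an integer. Every function of the form (6) is within $L^C2^{-b/2}$, in $\|\cdot\|_1$, of a sum of at most $L^C$ terms. Each term is plus or minus a $j$-kernel, for some $j$ of excess at most $b$.*

*Proof.* Draw an independent sequence of copies of each $U_e$. Let $\mu_{e,r}$ be the empirical measure of the first $2^r$ copies, and let $\mu_{e,-1}=0$. Define
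$$\nu_{e,r}=\mu_{e,r}-\mu_{e,r-1},\qquad\Delta_j=\int\Phi\ d\bigotimes_e\nu_{e,j_e}.$$

For $r\ge1$, the measure $\nu_{e,r}$ gives weight $2^{-r}$ to half of the first $2^r$ copies, and $-2^{-r}$ to the rest. Hence
$$\mathbb E\Big(\int g\,d\nu_{e,r}\Big)^2\le2^{-r}\,\mathbb E\,g(U_e)^2,$$
and this also holds for $r=0$. Applying it to one face at a time gives
$$\mathbb E\Big(\int g\ d\bigotimes_{e\subseteq Z}\nu_{e,j_e}\Big)^2\le2^{-j[Z]}\,\mathbb E\,g^2 \tag{7}$$
for bounded functions $g$ of $(U_e)_{e\subseteq Z}$.

Fix $x_{W\setminus S}$ and the latent values on all faces $e\not\subseteq Z$. The vertices of $S\setminus Z$ see only these fixed latent values. So the solution $x_S$ of the structural equations is determined by $x_Z$, and takes at most $2^{\ell(Z)}$ values.

Apply (7) to the indicator of each value, and sum using Cauchy–Schwarz. The expected sum of the absolute values of the integrals is at most $2^{(\ell(Z)-j[Z])/2}$. The signed measure on the remaining faces is independent of these samples and has total variation at most $2^t$. Choosing the best $Z$, we obtain
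$$\mathbb E\|\Delta_j\|_1\le2^t\,2^{-\mathrm{ex}_j(S)/2}.$$

The sum of $\Delta_j$ over $j\in\{0,\dots,r\}^t$ is $\int\Phi\,d\bigotimes_e\mu_{e,r}$. This has mean $q_S$. Its variance tends to zero as $r\to\infty$, since two of its terms are independent unless they share a sample.

A vector of excess $s$ has all entries at most $L+s$. Therefore
$$\mathbb E\Big\|q_S-\sum_{\mathrm{ex}_j(S)\le b}\Delta_j\Big\|_1\le2^t\sum_{s>b}(L+s+1)^t2^{-s/2}\le L^C2^{-b/2}.$$
Fix samples attaining this bound. At most $(L+b+1)^t$ terms $\Delta_j$ are retained. Each is a signed sum of at most $2^t$ $j'$-kernels with $j'\le j$, and these $j'$ also have excess at most $b$. ∎

### Counting kernels

Counting all the structural equations would give too large a bound. We count some of them directly, and control the rest through the dimension of a variety.

**Lemma 10.** *Suppose $j$ has excess at most $b\le\beta(S)$, and put*
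$$K=2^{\ell(W)-(\beta(S)-b)/n}.$$
*Then $K\ge1$, and there are at most $\exp(CLK)$ distinct $j$-kernels.*

*Proof.* For $Z\subseteq A\subseteq S$, an **input** for $(A,Z)$ is a value of
$$\big(x_Z,\ \ x_{\mathrm{pa}(A)\setminus A},\ \ (u_e:e\cap A\ne\emptyset,\ e\not\subseteq Z)\big).$$
Given an input, the structural equations of $A\setminus Z$ determine $x_{A\setminus Z}$.

*Step 1: every vertex lies in a set with few inputs.* For any $A$, choose $Z$ attaining $\mathrm{ex}_j(A)$. Every face meeting $A$ is contained in $A^+$. So the base-two logarithm of the number of inputs is at most
$$\ell(Z)+\ell(\mathrm{pa}(A)\setminus A)+j[A^+]-j[Z]\ \le\ \ell(\mathrm{fa}(A))+\ell(A^+\setminus A)+\mathrm{ex}_j(A^+)-\mathrm{ex}_j(A).$$

Sum this over the sets $A_1,\dots,A_n$ of Lemma 8. Since $A_i^+\subseteq A_{i+1}$, the differences of excesses sum to at most $b$. The total is thus at most $n\ell(W)-\beta(S)+b$.

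So for each $v\in S$, we can fix a pair $(A_v,Z_v)$ with $v\in A_v$ and at most $K$ inputs. In particular $K\ge1$. These pairs do not depend on the structural equations.

*Step 2: fix some of the equations.* Let $S_0=\bigcup_v(A_v\setminus Z_v)$. For each $v$ and each input for $(A_v,Z_v)$, solve for $x_{A_v\setminus Z_v}$ and record the result. There are at most $2^{nLK}$ possible records.

For $w\in S_0$, replace every value of $F_w$ that was not consulted by a fixed default. This leaves the kernel unchanged. Indeed, any solution of the full system supplies an input for each $v$, so all the values that it uses have been kept. The modified functions $(F_w)_{w\in S_0}$ are determined by the record. From now on we fix them.

*Step 3: bound the remaining dimension.* For arbitrary real arrays $T=(T_w)_{w\in S\setminus S_0}$, define $\Theta(T)\in\mathbb R^N$ by
$$\Theta(T)(x_W)=\sum_u\ \prod_{w\in S_0}\mathbf 1\{x_w=F_w(x_{\mathrm{pa}(w)},u_{(w)})\}\prod_{w\in S\setminus S_0}T_w(x_{\mathrm{fa}(w)},u_{(w)}).$$
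This is a polynomial map of degree at most $n$. Put $m=2^{j[S]}\le2^{L+b}$. Each kernel to be counted, multiplied by $m/|\mathfrak X_S|$, is a point of the image of $\Theta$ lying in $\{0,\dots,m\}^N$.

Take $v\in S\setminus S_0$, and write $(A,Z)=(A_v,Z_v)$. Then $v\in Z$. The latent variables on faces $e\subseteq Z$ occur only in the factors of vertices in $Z$. Sum the product of those factors over these latent variables, and call the result $\psi$. It is a function of $x_{\mathrm{fa}(Z)}$ and of the latent values on the other faces meeting $Z$.

The indicators for $A\setminus Z$ vanish unless $x_{A\setminus Z}$ is the solution for the current input. An input and its solution determine every argument of $\psi$. Hence $\Theta(T)$ is a linear function of at most $K$ values of $\psi$, with coefficients not involving $T_v$.

The derivative of $\Theta$ with respect to $T_v$ therefore has rank at most $K$. So the maximum rank $r$ of the full derivative is at most $nK$.

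*Step 4: count the integer points.* The Zariski closure of the image of $\Theta$ is irreducible of dimension $r$. Choose an $r$-dimensional affine subspace on which the restriction of $\Theta$ attains rank $r$. Its image has the same Zariski closure. So the polynomials of degree at most $d$, viewed as functions on the image of $\Theta$, span a space of dimension at most $(nd+1)^r$.

We finish with the polynomial method for sets with few distances (Larman et al., 1977). If $y_1,\dots,y_M$ are distinct points of the image in $\{0,\dots,m\}^N$, then
$$y\mapsto\prod_{s=1}^{Nm^2}\big(s-\|y-y_i\|_2^2\big)$$
vanishes at all of them except $y_i$. Here $\|\cdot\|_2$ is the Euclidean norm. These $M$ polynomials are linearly independent on the image, so
$$M\le(2nNm^2+1)^{nK}\le\exp(CLK).$$
Multiplying by the number of records completes the proof. ∎

### Proof of Theorem 2

A checkerboard $f$ lies in $\mathcal T_S$. Apply Lemma 4 with $f_S=\delta f$ and all other coordinates zero. It shows that $p=1+\delta f$ lies in $\mathcal N(\mathcal G)$ and has $q_S=1+\delta f$. If also $p\in\mathcal M(\mathcal G)$, then uniqueness of the kernel system shows that $1+\delta f$ has the form (6).

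Let $N'$ be the number of blocks, so $N'\ge3^{-n}N$. Put
$$b=\beta(S)-\lceil C_1\log_2L\rceil,$$
where $C_1$ is chosen below. If the constant $C$ in the theorem is large enough in terms of $C_1$, the hypothesis on $\delta$ forces $b\ge0$.

By Lemmas 9 and 10, the functions of the form (6) are covered by $\|\cdot\|_1$-balls of radius $\varepsilon=L^{C_2}2^{-b/2}$. The logarithm of the number of balls is at most
$$L^{C_2}K\le L^{C_2-C_1/n}\,2^nN,$$
where $C_2$ does not depend on $C_1$. Choose $C_1$ so that this is at most $N'/16$. Then choose $C$ so that the hypothesis gives $\delta\ge4\cdot3^n\varepsilon$.

If checkerboards $f$ and $f'$ differ on $d$ blocks, then $\|\delta f-\delta f'\|_1\ge2\delta d/N$. So if $1+\delta f$ and $1+\delta f'$ lie in the same ball,
$$d\le\varepsilon N/\delta\le N'/4 .$$
By Hoeffding's inequality, each ball accounts for at most a proportion $e^{-N'/8}$ of the checkerboards. All the balls together account for at most $e^{-N'/16}$. ∎

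### Proof of the upper bound

Take $S$ with $\beta(S)=\beta$, and put $\delta=L^C2^{-\beta/2}$. If $\delta>\frac12$, the bound is trivial. Otherwise Theorem 2 gives a member of $\mathcal N(\mathcal G)\setminus\mathcal M(\mathcal G)$ at distance $\delta$ from the uniform density. This completes the proof of Theorem 1. ∎

## 7. Summary

- The marginal and nested models agree in a ball around the uniform distribution whose radius is $2^{-\beta/2}$, up to logarithmic factors.
- The exponent $\beta$ is computed by minimum-cost flows on the intrinsic sets, for any graph and any finite state-spaces.
- A logarithmic factor beyond that radius, almost every checkerboard on a maximizing intrinsic set satisfies all the equalities and violates an inequality.
- With $k$ states per variable, the radius is either bounded below or decays, up to logarithms, like $k^{-\beta_1/2}$ for a positive integer $\beta_1$. The bidirected path has the largest exponent.

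### Further questions

We have not determined the logarithmic factors, or the best dependence of the constants on $n$. Are the logarithms ever needed?

The upper bound is proved by counting. Can an explicit polynomial inequality attaining it be read off the cuts in Lemma 8?

What replaces $\ell_v$ when the centre is a product distribution with very unequal margins?

## References

Ahuja, Magnanti and Orlin. *Network Flows*. Prentice Hall, 1993.

Ailon and Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.

Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

da Silva and Parisio. Numerically assisted determination of local models in network scenarios. arXiv:2303.09954, 2023.

Evans. Graphical methods for inequality constraints in marginalized DAGs. *MLSP*, 2012.

Evans. Constraints on marginalized DAGs and their uses. Algebraic Statistics Workshop, NIMS, 2014.

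Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.

Evans. Latent-free equivalent mDAGs. *Algebraic Statistics*, 2023.

Evans and Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

Gurvits and Barnum. Largest separable balls around the maximally mixed bipartite quantum state. *Phys. Rev. A*, 2002.

Haji-Ali, Nobile and Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.

Larman, Rogers and Seidel. On two-distance sets in Euclidean space. *Bull. London Math. Soc.*, 1977.

Navascués and Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference*, 2020.

Palazuelos and Vidick. Survey on nonlocal games and operator space theory. *J. Math. Phys.*, 2016.

Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

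Richardson, Evans, Robins and Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.

Rosset, Gisin and Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.

Sachs, Gabriel, Evans and Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
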